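\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_{n-1}}
\newcommand{\bs}{\pmb{\sigma}}
\newcommand{\bt}{\pmb{\tau}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Bin}{Bin}

\title{Learning stability of observable switched linear systems from outputs: two-sided bounds and the optimal horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the joint spectral radius (JSR) of a switched linear system with $n$ states and $M$ modes from noise-free output trajectories. Initial states and modes are drawn uniformly, and neither is measured. The known probably approximately correct bound for this problem is one-sided, requires pathwise observability, and has a correction factor that depends on the unknown system. We require only that no nonzero state give zero output under every switching signal. For each even $q$, we estimate a nonzero JSR within a factor $M^{1/q}$, up to a statistical error $\varepsilon$, from $O(\varepsilon^{-2})$ trajectories of length $2\binom{n+q-1}{q}$. The implied constant depends on the system, on $q$ and on the confidence. This length has the optimal order: for fixed $M\ge2$ and $r>1$, the horizon needed to determine the JSR of every observable system within a factor $r$ is $\Theta(n^q)$, where $q$ is the least positive even integer with $M^{1/q}\le r$. For pathwise observable systems measured beyond their observability index, an enumeration procedure removes the correction factor, with a sample size that depends only on the dimensions, the horizon and the confidence. For such systems and a sufficiently long finite horizon, finitely many trajectories determine the JSR exactly with high probability.
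\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Stability, switched systems, joint spectral radius, observability, sample complexity}

\section{Introduction}
Cyber-physical systems combine continuous dynamics with discrete decisions, and their safe operation usually starts with a proof of stability. Switched linear systems (SLSs) are a basic model of this combination. An SLS is stable under arbitrary switching exactly when its joint spectral radius (JSR) is below one \cite{Jungers}.

Classical methods for bounding the JSR take the system matrices as input. When these are unknown, one can try to identify them first. Finite-sample identification results are available when the modes are measured \cite{SRD}, while fitting a model with hidden modes is NP-hard in general \cite{Lauer}. We consider the situation in which only output trajectories are recorded, and ask what they reveal about the JSR, how many of them are needed, and how long they must be.

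Direct probabilistic bounds on the JSR were introduced by Kenanian, Balkan, Jungers and Tabuada \cite{KBJT} using scenario optimization. Later work treats sum-of-squares certificates \cite{RWJ}, noise and constrained switching \cite{BWJ}, adaptive sampling \cite{VBJ25}, and certificates based on an identified model \cite{VBJ26}. These papers use state measurements. The work closest to ours is that of Wang, Jungers, Petreczky, Chen and Yu \cite{WJPCY}, who prove a probably approximately correct (PAC) upper bound from outputs alone. Their theorem assumes non-degeneracy and pathwise observability, meaning that every sufficiently long switching sequence is observable. This excludes, for instance, a sensor whose measurements can be lost. The bound has a correction factor that depends on the unknown matrices. Moreover, it converges to the value of a Lyapunov program which, at a fixed horizon, can exceed the JSR by an arbitrarily large factor.

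Our approach also draws on the $q$-radius. For even $q$, this quantity is computed from one lifted matrix and approximates the JSR within $M^{1/q}$, as shown by Protasov \cite{Protasov} and by Blondel and Nesterov \cite{BN}; see also \cite{PJ}. We extract it from output moments by the Hankel method of realization theory \cite{HK}. Hankel-type matrices were used in \cite{SRoD} to find the state dimension of jump linear systems with hidden modes. Our exact recovery steps use the consensus principle of RANSAC, whose exactness for noise-free subspace clustering is well known \cite{AW}.

We make three contributions, all in the sampling model of \cite{WJPCY}. First, we prove a two-sided PAC bound for every observable SLS with nonzero JSR. Neither pathwise observability nor non-degeneracy is needed. The sample size contains a system-dependent constant, which we show to be unavoidable in this class. Second, we prove that the horizon of this bound is optimal over observable systems, up to a factor independent of the state dimension. To this end we construct a stable and an unstable system whose outputs have exactly the same distribution for a long time. This construction is the main technical part of the paper. Third, in the pathwise observable case, we remove the correction factor of \cite{WJPCY} and every system-dependent constant from the sample size, at the price of more computation. In that case, finitely many trajectories of sufficient length even determine the JSR itself, with high probability.

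Section \ref{sec:problem} states the problem and recalls the earlier bound. Section \ref{sec:learn} describes the estimators and gives the main result. Section \ref{sec:tech} treats the horizon and the sample size, and Section \ref{sec:ex} works out an example. The longer proofs are in the appendix.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Sp$ for the unit sphere of $\R^n$, $\varrho(F)$ for the spectral radius of a matrix, and $F^+$ for its pseudoinverse. Let $\M=\{1,\dots,M\}$ with $M\ge2$. For $\bs=(\sigma_0,\dots,\sigma_{t-1})\in\M^t$, put $|\bs|=t$, $\bs_{a:b}=(\sigma_a,\dots,\sigma_b)$ and $A_{\bs}=A_{\sigma_{t-1}}\cdots A_{\sigma_0}$. The empty product is $I$. A binomial random variable is denoted by $\Bin(N,\alpha)$.

\section{Problem statement and preliminaries}\label{sec:problem}

\noindent\textbf{Switched linear systems}
An SLS $\Sigma$ is given by
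\begin{equation}
x(t+1)=A_{\sigma_t}x(t),\qquad y(t)=C_{\sigma_t}x(t),
\end{equation}
with $x(t)\in\R^n$, $y(t)\in\R^p$ and $\sigma_t\in\M$. For $\bs\in\M^T$, let $\Ob(\bs)$ be the matrix with block rows $C_{\sigma_t}A_{\bs_{0:t-1}}$, $0\le t<T$. The first $T$ outputs form the vector $\Ob(\bs)x(0)$.

\begin{definition}
The system is \emph{observable} if no $x\ne0$ satisfies $\Ob(\bs)x=0$ for all finite $\bs$. A sequence $\bs$ is observable if $\Ob(\bs)$ has rank $n$. Let $\pi_T$ be the fraction of sequences in $\M^T$ that are not observable. The system is \emph{pathwise observable} if $\pi_k=0$ for some $k$, and the least such $k$ is denoted by $\mathcal H(\Sigma)$.
\end{definition}

An observable system need not have a single observable sequence. The span of the rows of the matrices $C_iA_{\bs}$, $|\bs|\le t$, grows strictly with $t$ until it becomes constant. Hence observability means that the rows with $|\bs|<n$ span $\R^n$. Some assumption of this kind is necessary, since an unobservable block can change the JSR without affecting the outputs.

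\medskip\noindent\textbf{Stability}
The JSR is $\rho(\Sigma)=\lim_{t\to\infty}\max_{\bs\in\M^t}\|A_{\bs}\|^{1/t}$. All trajectories tend to zero if and only if $\rho(\Sigma)<1$ \cite{Jungers}.

\medskip\noindent\textbf{Data collection}
As in \cite{WJPCY}, pairs $(x_0^i,\bs^i)$, $1\le i\le N$, are drawn independently and uniformly from $\Sp\times\M^T$. We see only the exact output vectors
\[
Y^i=(y^i_0,\dots,y^i_{T-1})=\Ob(\bs^i)x_0^i .
\]

\noindent\textbf{Formal problem formulation}
Given $n$, $M$ and $Y^1,\dots,Y^N$, bound $\rho(\Sigma)$ from above and from below with probability at least $1-\beta$.

\medskip\noindent\textbf{The scenario bound}
Fix $1\le k<T$ and $\bar\lambda\in[1,\infty]$, and let $d=kp(kp+1)/2$. Let $v$ and $z$ be the first and the last $k$ outputs in a vector $Y\in\R^{pT}$. For $\mathcal Y\subseteq\R^{pT}$, let $\gamma_k(\mathcal Y)$ be the infimum of the $\gamma\ge0$ for which some symmetric $P$ satisfies
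\begin{equation}\label{eq:lyap}
I\preceq P\preceq\bar\lambda I,\qquad z^\top Pz\le\gamma^{2(T-k)}v^\top Pv\quad\text{for all }Y\in\mathcal Y .
\end{equation}
Write $\gamma_k^*$ for its value on the sample and $\gamma_k^o$ for its value on all possible outputs. Suppose that $\mathcal H(\Sigma)\le k$ and that a non-degeneracy condition holds. Theorem 3 of \cite{WJPCY} states that, for $\epsilon\in(0,1)$ and with probability at least $\mathbb P\{\Bin(N,\epsilon)\ge d\}$,
\begin{equation}\label{eq:old}
\rho(\Sigma)\le\gamma_k^*\;\delta\big(\epsilon M^T\chi_\Sigma/2\big)^{-1/(T-k)} .
\end{equation}
Here $\delta$ is a spherical cap function that decreases from $\delta(0)=1$ and vanishes on $[1/2,\infty)$. The number $\chi_\Sigma\ge1$ depends on the unknown matrices and on the computed $P$, and can be exponential in $n$. The proof in \cite{WJPCY} shows that the right-hand side of \eqref{eq:old} is at least $\gamma_k^o$ on the event in question.

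\section{Learning stability from output data}\label{sec:learn}

\subsection{Estimating JSR from data}\label{sec:est}
We use one estimator for general observable systems and two more for systems with enough observable sequences.

\medskip\noindent\textbf{Moments}
Fix an even $q\ge2$, and define
\[
D=\binom{n+q-1}{q},\qquad \mu_{q,t}=\mathbb E\|y(t)\|^q,\qquad \theta_q=\limsup_{t\to\infty}\mu_{q,t}^{1/(qt)} .
\]
Let $H=(\mu_{q,i+j})_{0\le i,j<D}$ and $H'=(\mu_{q,i+j+1})_{0\le i,j<D}$. For $T\ge2D$, put $\eta=\sqrt{\ln(4D/\beta)/N}$ and proceed as follows.
\begin{enumerate}
\item Form $\hat H$ and $\hat H'$ from the empirical moments $N^{-1}\sum_i\|y_t^i\|^q$.
\item Obtain $\tilde H$ from $\hat H$ by setting to zero the singular values that are at most $\sqrt\eta$. Let $\hat F=\tilde H^+\hat H'$.
\item Join two eigenvalues of $\hat F$ if their distance is at most $\eta^{1/(2D)}$. Take the mean of each connected component, counting multiplicities. Define $\hat\theta_q$ as the $q$-th root of the largest modulus of these means.
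\end{enumerate}

\noindent\textbf{Ellipsoids}
Let $G(\bs)=\Ob(\bs)\Ob(\bs)^\top$, and let $\G_L(\Sigma)$ be the multiset of these Gram matrices over $\bs\in\M^L$. Two matrices with $n$ columns and the same Gram matrix differ by an orthogonal factor on the right. Thus $\G_L(\Sigma)$ determines the law of the first $L$ outputs.

To recover it for $L\le T$, let $s=n(n+1)/2$. Consider each set of $s$ sample vectors that span an $n$-dimensional subspace and whose matrices $YY^\top$ are linearly independent. Exactly one quadratic form on that subspace equals $1$ at all of them. If it is positive definite, its unit level set is a \emph{candidate} ellipsoid $B\Sp$, with $B\in\R^{pT\times n}$ of rank $n$. Accept the candidate if it contains a sample whose index is outside the chosen set. Label each sample on an accepted ellipsoid with the leading $pL\times pL$ block of $BB^\top$. Let $\hat\G_L$ contain each label with multiplicity equal to $M^L$ times its frequency among the $N$ samples, rounded to the nearest integer.

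\medskip\noindent\textbf{Subspaces}
Accept the span of $n$ linearly independent sample vectors if it contains a further sample. Let $\hat\gamma_k$ be the value of $\gamma_k(\cdot)$ on the union of the accepted subspaces. For fixed $\gamma$, each subspace contributes one linear matrix inequality to \eqref{eq:lyap}.

\medskip\noindent\textbf{Computational complexity}
The moment estimator makes one pass over the data and then works with $D\times D$ matrices. The other two enumerate up to $N^s$ and $N^n$ subsets and use exact equality tests. Unlike the scenario program, they take polynomial time only for fixed $n$.

\medskip\noindent\textbf{Intuition}
Condition \eqref{eq:lyap} asks every output window to control a later one, so one uninformative switching sequence defeats it. A moment averages over all sequences. It therefore sees every state that some sequence can reveal. It also obeys a linear recurrence in time, so its growth rate can be read from finitely many terms.

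\subsection{Observability and output moments}
Let $\alpha_t=\max\{\|C_iA_{\bs}\|:i\in\M,\ \bs\in\M^t\}$.

\begin{lemma}\label{lem:growth}
If $\Sigma$ is observable, then $\rho(\Sigma)=\limsup_t\alpha_t^{1/t}$.
\end{lemma}
Proof: Clearly $\alpha_t\le\alpha_0\max_{|\bs|=t}\|A_{\bs}\|$. By observability, there is a constant $c$ such that $\|x\|\le c\max_{i,|\bt|<n}\|C_iA_{\bt}x\|$ for all $x$. Hence $\|A_{\bs}\|\le c\max_{t\le j<t+n}\alpha_j$ when $|\bs|=t$. $\Box$

\medskip
The next statement is an output version of the $q$-radius bounds of \cite{Protasov,BN}.

\begin{theorem}\label{thm:moment}
If $\Sigma$ is observable and $q\ge2$ is even, then
\begin{equation}\label{eq:sandwich}
\theta_q\le\rho(\Sigma)\le M^{1/q}\theta_q\qquad\text{and}\qquad\theta_q^q=\varrho(H^+H').
\end{equation}
In particular, the law of the first $2D$ outputs determines $\theta_q$.
\end{theorem}
Proof: Let $x$ be uniform on $\Sp$ and $c=\mathbb E|x_1|^q>0$. Projecting on a top singular vector shows that $\mathbb E\|Bx\|^q\ge c\|B\|^q$ for any matrix $B$. Therefore $cM^{-t-1}\alpha_t^q\le\mu_{q,t}\le\alpha_t^q$, and Lemma \ref{lem:growth} gives the two inequalities.

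The operator $(\mathcal Lf)(x)=M^{-1}\sum_if(A_ix)$ acts on the $D$-dimensional space of forms of degree $q$. With $f_0(x)=M^{-1}\sum_i\|C_ix\|^q$, we have $\mu_{q,t}=\mathbb E(\mathcal L^tf_0)(x)$. This nonzero sequence thus has a minimal realization $\mu_{q,t}=a^\top F^tb$ of order at most $D$. By minimality, the eigenvalues of $F$ are exactly the poles of $\sum_t\mu_{q,t}\zeta^{-t-1}$. The Cauchy--Hadamard formula gives $\varrho(F)=\theta_q^q$.

Let $O$ have rows $a^\top F^i$ and let $R$ have columns $F^jb$, for $0\le i,j<D$. They have full column rank and full row rank, respectively, and $H=OR$, $H'=OFR$. Hence $H^+H'=R^+FR$, which has the same nonzero eigenvalues as $FRR^+=F$. $\Box$

\subsection{Horizons that determine the JSR}
Letting $q$ grow in Theorem \ref{thm:moment} suggests that the exact JSR needs an infinite horizon. In fact a finite one suffices.

\begin{theorem}\label{thm:finite}
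Let $\Sigma$ and $\Sigma'$ be observable SLSs with the same $n$, $M$ and $p$, and let $\G_L(\Sigma)=\G_L(\Sigma')$. Then $\rho(\Sigma)=\rho(\Sigma')$ in each of the following cases:
\begin{enumerate}
\item[(a)] $L\ge L^*(n,M)$, where $L^*(n,M)$ is an integer that depends only on $n$ and $M$;
\item[(b)] the matrices $A_i$ of $\Sigma$ are invertible, $\mathcal H(\Sigma)\le k$, and $L\ge2M^k+k$.
\end{enumerate}
\end{theorem}
See Appendix \ref{app:finite} for the proof. Case (a) uses Hilbert's basis theorem, in the way familiar from the method of moments \cite{BS}, and gives no explicit bound on $L^*$.

\subsection{Main result: Probabilistic stability certificates}

\begin{theorem}[Main result]\label{thm:main}
Let $\Sigma$ be an observable SLS, sampled as in Section \ref{sec:problem}. Let $\beta\in(0,1)$, let $q\ge2$ be even, and let $D=\binom{n+q-1}{q}$.
\begin{enumerate}
\item[(i)] Suppose that $\rho(\Sigma)>0$ and $T\ge2D$. There is a constant $K$, depending only on $\Sigma$ and $q$, such that for all $\varepsilon\in(0,1]$ and $N\ge K\varepsilon^{-2}\ln(4D/\beta)$, with probability at least $1-\beta$,
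\[
\frac{\hat\theta_q}{1+\varepsilon}\le\rho(\Sigma)\le(1+\varepsilon)M^{1/q}\,\hat\theta_q .
\]
\item[(ii)] Suppose that $1\le L\le T$ and $\pi_T\le M^{-L}/4$. The latter holds in particular if $\mathcal H(\Sigma)\le T$. If
\begin{equation}\label{eq:N}
N\ge\max\Big\{M^T\Big(n^2+n+2\ln\frac{2M^T}{\beta}\Big),\ 8M^{2L}\ln\frac{4M^L}{\beta}\Big\},
\end{equation}
then $\hat\G_L=\G_L(\Sigma)$ with probability at least $1-\beta$. On this event, if $L\ge2D$, the data give $\theta_q$ exactly, and $\theta_q\le\rho(\Sigma)\le M^{1/q}\theta_q$. On the same event, if (a) or (b) of Theorem \ref{thm:finite} holds, the data determine $\rho(\Sigma)$ exactly.
\item[(iii)] Suppose that $\mathcal H(\Sigma)\le k<T$. If $N\ge2M^T\big(n+\ln\frac{d+1}{\beta}\big)$, then with probability at least $1-\beta$,
\[
\rho(\Sigma)\le\hat\gamma_k=\gamma_k^o .
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. Part (iii) compares directly with \eqref{eq:old}, since it uses the same $k$ and $T$. It drops the non-degeneracy assumption and reaches, with finitely many samples, the limit that \eqref{eq:old} approaches. For comparison, \eqref{eq:old} is finite only if $\epsilon<M^{-T}/\chi_\Sigma$. By Markov's inequality, its confidence then reaches $1/2$ only if $N>M^T\chi_\Sigma d/2$. A relative error $\varepsilon$ is obtained in \cite{WJPCY} with $O(\varepsilon^{-n/2})$ samples.

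Parts (i) and (ii) bound the JSR from both sides, so they can also establish instability. In (ii), ``determine'' means that every observable SLS with the same dimensions and with Gram multiset $\hat\G_L$ has JSR $\rho(\Sigma)$. We make no claim about the cost of finding such a model and computing its JSR. The constant $K$ in (i) is not explicit. Like $\chi_\Sigma$, it depends on the unknown system.

\section{Technical issues}\label{sec:tech}

\subsection{The optimal horizon}
A linear time-invariant system is determined by a number of outputs linear in $n$. The horizon $2D$, of order $n^q$, may therefore look like an artifact of the lifting. The following theorem shows that no method can improve its order.

\begin{theorem}\label{thm:lower}
Fix $M\ge2$ and $r>1$, and let $q$ be the least positive even integer with $M^{1/q}\le r$. There is $c>0$ such that, for every sufficiently large $n$, there are observable SLSs $\Sigma_+$ and $\Sigma_-$ with $n$ states, $M$ modes and one output that satisfy
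\[
\rho(\Sigma_-)<1<\rho(\Sigma_+),\qquad\rho(\Sigma_+)>r\,\rho(\Sigma_-),
\]
and $\G_T(\Sigma_+)=\G_T(\Sigma_-)$ for all $T\le cn^q$.
\end{theorem}

The construction is in Appendix \ref{app:lower}. For $T\le cn^q$ the two systems generate identically distributed data. Every stability test thus fails on one of them with probability at least $1/2$, however large $N$ is.

Let $T_{\min}(n,M,r)$ be the least $T$ with the following property: whenever two observable SLSs with $n$ states and $M$ modes have the same law of the first $T$ outputs, they satisfy $\rho(\Sigma)\le r\rho(\Sigma')$.

\begin{corollary}
For fixed $M\ge2$ and $r>1$, as $n\to\infty$,
\[
T_{\min}(n,M,r)=\Theta(n^q),\qquad q=2\Big\lceil\frac{\ln M}{2\ln r}\Big\rceil .
\]
\end{corollary}
Proof: Theorem \ref{thm:lower} gives the lower bound. At horizon $2D=O(n^q)$, the two systems have the same $\theta_q$ by Theorem \ref{thm:moment}. Hence $\rho(\Sigma)\le M^{1/q}\theta_q\le r\rho(\Sigma')$. $\Box$

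\medskip
Thus the exponent jumps by two at each of the ratios $M^{1/2},M^{1/4},M^{1/6},\dots$, and is constant between them.

\subsection{Sample complexity}
The sample size \eqref{eq:N} does not involve the system matrices. We now show that it is available well beyond pathwise observability, but that no such sample size exists for all observable systems.

\begin{proposition}\label{prop:sample}
(i) If $\Sigma$ is observable and $\ker A_i\cap\ker C_i=\{0\}$ for every $i$, then $\pi_T\le\exp(n-\lfloor T/n\rfloor M^{-n}/2)$. Hence Theorem \ref{thm:main}(ii) applies whenever $T\ge n\lceil2M^n(n+\ln(4M^L))\rceil$.

(ii) For all $N\ge1$, $r>1$ and $\epsilon>0$, there are two observable SLSs with $n=M=2$ and $p=1$, with JSRs $1/2$ and $r$, whose data sets are within total variation distance $\epsilon$ for every $T$.
\end{proposition}
The proof is in Appendix \ref{app:sample}. The kernel condition holds, for example, when all $A_i$ are invertible.

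\section{An illustrative example}\label{sec:ex}
The following example can be analyzed by hand. Let $(C,A)$ be an observable pair with $A$ invertible, and take
\[
A_1=A_2=A,\qquad C_1=C,\qquad C_2=\zeta C,\qquad0\le\zeta\le1 .
\]
Mode $2$ attenuates the measurement, or loses it if $\zeta=0$. The JSR is $\varrho(A)$.

Use the sequence $(2,\dots,2,1)$ and an initial state with $CA^{T-1}x\ne0$ in \eqref{eq:lyap}. Then $\|v\|=O(\zeta)$, while $\|z\|\ge\|CA^{T-1}x\|$. For $\zeta=0$ this gives $\gamma_k^o=\infty$ for all $k<T$. For $\zeta>0$ the system is pathwise observable, but $\gamma_k^o\to\infty$ as $\zeta\to0$ when $k$, $T$ and $\bar\lambda<\infty$ are fixed.

In contrast, $\mu_{2,t}=\frac{1+\zeta^2}{2}\,\mathbb E\|CA^tx(0)\|^2$, so $\theta_2=\varrho(A)$ for every $\zeta$. The proof of Theorem \ref{thm:main}(i) shows that $\hat\theta_2$ converges to the JSR at rate $N^{-1/2}$ with $T=n(n+1)$. By Proposition \ref{prop:sample}(i), longer trajectories give its exact value with high probability, from a sample size independent of $A$, $C$ and $\zeta$.

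\section{Conclusions}
Under uniform sampling and exact measurements, observability suffices for learning the JSR from outputs. Over all observable systems, accuracy $M^{1/q}$ with $q$ even requires a horizon of order $n^q$, and output moments attain it. When almost all switching sequences are observable, the sample size need not depend on the system matrices. The systems in our lower bound are not pathwise observable, so the optimal horizon within that smaller class remains open. An explicit bound on $L^*(n,M)$ and the treatment of noise are also left open.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
Note that $\G_L$ determines $\G_{L'}$ for every $L'\le L$.

(a) For even $q$, the moment $\mu_{q,t}(\Sigma)$ is a polynomial in the entries of the matrices $A_i$ and $C_i^\top C_i$. This polynomial depends only on $n,M,q,t$. Consider the ideal generated by all differences $\mu_{q,t}(\Sigma)-\mu_{q,t}(\Sigma')$, treating the entries for both systems as indeterminates. By Hilbert's basis theorem, finitely many of the differences generate it. Choose $L^*$ larger than all their time indices. If $\G_{L^*}(\Sigma)=\G_{L^*}(\Sigma')$, the generators vanish, and hence all moments agree. So $\theta_q$ is the same for both systems for every even $q$. Let $q\to\infty$ in \eqref{eq:sandwich}.

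(b) The diagonal block of $G(\bs)$ for the times $1,\dots,k$ has the rank of $\Ob(\bs_{1:k})A_{\sigma_0}$. This rank is always $n$ for $\Sigma$, and hence also for $\Sigma'$. Thus $\Sigma'$ has invertible modes and $\mathcal H(\Sigma')\le k$. In either system, the diagonal block for the times $t,\dots,t+k$ then has range $U_t=\operatorname{range}\Ob(\bs_{t:t+k})$. It follows that, for $j\le2M^k$, the number of $\bs\in\M^{j+k}$ producing a given list $(U_0,\dots,U_{j-1})$ is the same for both systems.

This number is $\mathbf 1^\top P_{U_0}\cdots P_{U_{j-1}}\mathbf 1$. Here $P_U$ is the zero--one matrix indexed by $\M^k$ that has a one at $(\bt_{0:k-1},\bt_{1:k})$ exactly when $\bt\in\M^{k+1}$ and $\operatorname{range}\Ob(\bt)=U$. The difference of the two counts is therefore a linear functional of a row vector of dimension $2M^k$, updated linearly by each $U_t$. As in the classical equivalence test for weighted automata, the span of the vectors reached by lists of length at most $j$ is constant for $j\ge2M^k-1$. The counts therefore agree for lists of every length.

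A vector is an output along $\bs$ if and only if its window $(y(t),\dots,y(t+k))$ lies in $U_t$ for every $t$. Indeed, each such window determines a state $x_t$. Consecutive windows overlap in $k$ outputs, which forces $x_{t+1}=A_{\sigma_t}x_t$. The two systems thus have the same finite output trajectories. In each of them, the norm of the first $k$ outputs $v$ is bounded above and below by positive multiples of $\|x(0)\|$. So $\alpha_t$ is within constant factors of $\sup\{\|y(t)\|:\|v\|\le1\}$, which is the same for both. Lemma \ref{lem:growth} completes the proof. $\Box$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Markov's inequality applied to $e^{-\Bin(N,\alpha)}$ gives
\begin{equation}\label{eq:bin}
\mathbb P\{\Bin(N,\alpha)\le j\}\le e^j\big(1-\alpha(1-e^{-1})\big)^N\le e^{j-N\alpha/2}.
\end{equation}

\noindent\textbf{Part (i).}
Implied constants depend only on $\Sigma$ and $q$. We use two standard facts about $D\times D$ matrices $X,X'$ \cite[Chapters III and IV]{SS}. Wedin's bound gives
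\[
\|X^+-X'^+\|\le2\max\{\|X^+\|,\|X'^+\|\}^2\,\|X-X'\|.
\]
The Ostrowski--Elsner theorem matches the eigenvalues of $X$ and $X'$, with multiplicities, within distance $2D(\|X\|+\|X'\|)^{1-1/D}\|X-X'\|^{1/D}$.

Let $b=\max_{t<2D}\alpha_t^q$. By Hoeffding's inequality, the $2D$ empirical moments are all within $b\eta$ of their means, except with probability at most $4De^{-2N\eta^2}\le\beta$. On this event, $\|\hat H-H\|$ and $\|\hat H'-H'\|$ are at most $Db\eta$.

Let $\varsigma$ be the least positive singular value of $H$. For small $\eta$ we have $Db\eta<\sqrt\eta<\varsigma/2$. Then $\tilde H$ has the rank of $H$, and $\|\tilde H^+\|\le2/\varsigma$ and $\|\tilde H-H\|\le2Db\eta$. With $F_0=H^+H'$, Wedin's bound gives $\|\hat F-F_0\|=O(\eta)$.

The eigenvalues of $\hat F$ are therefore matched with those of $F_0$ within $O(\eta^{1/D})$. For small $\eta$, each component in Step 3 consists exactly of the eigenvalues matched with one distinct eigenvalue $\lambda$ of $F_0$. Their sum is
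\[
\frac1{2\pi\mathrm i}\oint\zeta\operatorname{tr}(\zeta I-\hat F)^{-1}\,d\zeta ,
\]
taken over a fixed small circle around $\lambda$. This expression is Lipschitz in $\hat F$ near $F_0$, so the mean of the component is $\lambda+O(\eta)$. By Theorem \ref{thm:moment}, there are $\eta_0,K_1>0$ such that $|\hat\theta_q^q-\theta_q^q|\le K_1\eta$ whenever $\eta\le\eta_0$.

Since $\rho(\Sigma)>0$, we have $\theta_q>0$. Take $K=\max\{\eta_0^{-2},(2K_1/\theta_q^q)^2\}$. The assumption on $N$ gives $\eta\le\varepsilon/\sqrt K$, and hence $|\hat\theta_q^q/\theta_q^q-1|\le\varepsilon/2$. It follows that $(1+\varepsilon)^{-1}\le\hat\theta_q/\theta_q\le1+\varepsilon$. Now apply \eqref{eq:sandwich}.

\medskip\noindent\textbf{Part (ii).}
For observable $\bs\in\M^T$, let $E_{\bs}=\Ob(\bs)\Sp$. We first claim that, for any $\bs\in\M^T$ and any fixed ellipsoid $E=B\Sp$ with $B$ of rank $n$,
\begin{equation}\label{eq:claim}
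\mathbb P_x\{\Ob(\bs)x\in E\}>0\quad\Longrightarrow\quad\bs\text{ is observable and }E=E_{\bs}.
\end{equation}
The subspace $\{x:\Ob(\bs)x\in\operatorname{range}B\}$ has positive spherical measure, so it is all of $\R^n$. Thus $\Ob(\bs)=BU$ for a square matrix $U$. The quadratic form $\|Ux\|^2-\|x\|^2$ vanishes on a set of positive spherical measure, so it is zero. Hence $U$ is orthogonal, which proves \eqref{eq:claim}.

Condition on the $s$ samples defining a candidate, and apply \eqref{eq:claim} to each other sample. This shows that, almost surely, every accepted ellipsoid is one of the $E_{\bs}$. Applying \eqref{eq:claim} to these finitely many ellipsoids shows that, almost surely, $Y^i\in E_{\bs}$ only if $\bs^i$ is observable and $E_{\bs^i}=E_{\bs}$. The set $B\Sp$ determines $BB^\top$ through its support function. So every assigned label is correct.

For $s$ independent uniform points of $\Sp$, the matrices $xx^\top$ are almost surely linearly independent, because a nonzero quadratic form vanishes only on a null set. Hence $E_{\bs}$ is almost surely accepted if $\bs$ is observable and is drawn at least $s+1$ times. By \eqref{eq:bin} and \eqref{eq:N}, all sequences are drawn that often, except with probability at most $M^Te^{s-NM^{-T}/2}\le\beta/2$. The labelled samples are then exactly those with observable sequences.

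Let $G$ have multiplicity $k_G\ge1$ in $\G_L(\Sigma)$. Let $f_G$ be the fraction of indices $i$ such that $\bs^i$ is observable and $G(\bs^i_{0:L-1})=G$. Since $\pi_T\le M^{-L}/4$,
\[
k_G-\tfrac14\le M^L\,\mathbb Ef_G\le k_G .
\]
By Hoeffding's inequality, $|f_G-\mathbb Ef_G|<M^{-L}/4$ for all $G$, except with probability at most $2M^L\exp(-NM^{-2L}/8)\le\beta/2$. Outside the two exceptional events, rounding returns every $k_G$. The remaining assertions follow from Theorems \ref{thm:moment} and \ref{thm:finite}.

\medskip\noindent\textbf{Part (iii).}
All subspaces $U_{\bs}=\operatorname{range}\Ob(\bs)$, $\bs\in\M^T$, have dimension $n$. A sample drawn along $\bs$ lies in a fixed $n$-dimensional subspace with positive probability only if that subspace is $U_{\bs}$. As above, almost surely every accepted subspace is some $U_{\bs}$, and $U_{\bs}$ is accepted if $\bs$ is drawn at least $n+1$ times. In particular $\hat\gamma_k\le\gamma_k^o$.

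The matrices $P$ satisfying \eqref{eq:lyap} on $U_{\bs}$ form a convex subset of a $d$-dimensional space, and this set grows with $\gamma$. For $\gamma<\gamma_k^o$, these finitely many sets have empty intersection. By Helly's theorem, so do at most $d+1$ of them. There are only finitely many subfamilies. Hence one deterministic set $\mathcal W$ of at most $d+1$ sequences satisfies $\gamma_k(\bigcup_{\bs\in\mathcal W}U_{\bs})=\gamma_k^o$. By \eqref{eq:bin}, each member of $\mathcal W$ is drawn at least $n+1$ times, except with probability at most $(d+1)e^{n-NM^{-T}/2}\le\beta$. In that case $\hat\gamma_k=\gamma_k^o$.

Finally, $\rho(\Sigma)\le\gamma_k^o$ as in \cite[Theorem 1]{WJPCY}. For $\gamma>\gamma_k^o$, iterating \eqref{eq:lyap} from each of the starting times $0,\dots,T-k-1$ gives $\alpha_t=O(\gamma^t)$, and Lemma \ref{lem:growth} applies. $\Box$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
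A \emph{quadratic series of size $s$} on a finite alphabet $\Gamma$ is a function on words of the form
\[
V(w)=\xi(w)\Lambda\xi(w)^\top,\qquad\xi(w_1\cdots w_t)=\xi_0B_{w_1}\cdots B_{w_t}\in\R^{1\times s},
\]
with $\Lambda\succ0$. After a change of basis we may take $\Lambda=I$. Its growth rate is $\gr(V)=\limsup_t\max_{|w|=t}V(w)^{1/t}$. We first construct two series that take the same values for a long time but grow at different rates. We then turn them into SLSs.

\begin{lemma}\label{lem:series}
Let $\kappa\ge m\ge1$ be integers. There are an alphabet $\Gamma$ with $2\le|\Gamma|\le2m(2\kappa)^{m-1}$ and a constant $c_1$ with the following property. For every integer $u\ge2$, there are quadratic series $V_+$ and $V_-$ of size at most $c_1u$ that take the same multiset of values on $\Gamma^t$ for each $t\le u^{2m}$, and that satisfy
\[
\gr(V_+)\ge\kappa,\qquad1\le\gr(V_-)\le3m .
\]
\end{lemma}

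The idea is to start from two scalar products with different growth rates and to cancel the difference of their value distributions with bounded series. A bounded series can imitate growth by guessing the length of the word and applying the whole gain at the start. Small counters check the guess, and the wrong guesses cancel in pairs. We borrow two classical devices: the even--odd splitting of the Prouhet--Tarry--Escott problem \cite{BI}, and counting with automata modulo coprime integers.

\medskip
Proof: Implied constants depend only on $m$ and $\kappa$. We use formal integer combinations of symbols $[x]$, $x>0$, with the product $[x][x']=[xx']$. Put
\[
\val_t(V)=\sum_{w\in\Gamma^t,\ V(w)>0}[V(w)] .
\]
Two series with the same $\val_t$ take the same multiset of values on $\Gamma^t$, including the zeros.

\medskip\noindent
Step 1: The alphabet. Let $S(X)=\sum_{j<m}\binom\kappa j(X-1)^j$. Then
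\[
X^\kappa-S(X)=(X-1)^mR(X),
\]
where $R$ is obtained from $X^\kappa$ by applying $f\mapsto(f(X)-f(1))/(X-1)$ a total of $m$ times. Hence $R$ has nonnegative integer coefficients. Write $X^{2m}R(X)=\sum_{b\in\mathcal R}X^b$, where $\mathcal R$ is a multiset of integers $b\ge2m$.

Split $S=S_+-S_-$ according to the signs of its coefficients. Choose disjoint sets $\Gamma_+,\Gamma_-$ and integer weights $\psi$ on $\Gamma=\Gamma_+\cup\Gamma_-$ such that
\[
\sum_{a\in\Gamma_+}X^{\psi(a)}=X^{2m}\big(X^\kappa+S_-(X)\big),\qquad\sum_{a\in\Gamma_-}X^{\psi(a)}=X^{2m}S_+(X).
\]
Since $S(1)=1$, both sets have $S_+(1)$ elements, and $1\le S_+(1)\le m(2\kappa)^{m-1}$. The largest weight is $\lambda=\kappa+2m$, attained on $\Gamma_+$. On $\Gamma_-$ we have $2m\le\psi<3m$. Let $\nu_\pm=\sum_{a\in\Gamma_\pm}[\psi(a)]$. Subtracting the two polynomials and replacing $X^j$ by $[j]$ gives
\begin{equation}\label{eq:cube}
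\nu_+-\nu_-=\sum_{b\in\mathcal R}\ \sum_{e\in\{0,1\}^m}(-1)^{m-|e|}\,[\,b+|e|\,],\qquad|e|=\textstyle\sum_ie_i .
\end{equation}

\noindent
Step 2: Guessing the length. Let $Q_0=2^m\ge2m$. For $1\le h\le2m$, let $Q_h$ be the least power of the $h$-th odd prime that is at least $u$. These numbers are pairwise coprime, $Q_h=O(u)$, and $Q=Q_1\cdots Q_{2m}\ge u^{2m}$. Let $2^{k_0}$ be the least power of two that is at least $\max_{h\ge1}Q_h$, and put $\ell_0=2mk_0$.

Designate two letters of $\Gamma$ as bits. A word is \emph{well formed} if it is a prefix of a word consisting of a \emph{header} of $\ell_0$ bits followed by a \emph{body} in $\Gamma_+^*\Gamma_-^*$. The header lists the binary digits of $g_1,\dots,g_{2m}\in[0,2^{k_0})$, taking one digit from each number in turn. Digits not yet read count as zero. Fix $c\in\{0,\dots,2m-1\}$. For a well formed word with body $a_1\cdots a_j$, define the guess and the gain by
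\[
g=\sum_{h=1}^{2m}g_h\frac Q{Q_h}-cQ,\qquad Z=\lambda^{g-j}\prod_{i=1}^j\psi(a_i).
\]
Say that \emph{test $h$ passes} if the header is complete, $g_h<Q_h$, and $g\equiv j\pmod{Q_0Q_h}$.

Test $h$ is performed by a deterministic automaton $\mathcal A_h$ with $O(u)$ states, which has a run exactly on the well formed words. Inside the header it stores the position, the digits of $g_h$ read so far, and $g\bmod Q_0$. Because the digits are interleaved, this takes at most $2mQ_0\sum_{i\le k_0}2^i=O(u)$ states. At the end of the header it also knows $g\bmod Q_h$, since $g\equiv g_hQ/Q_h\pmod{Q_h}$. From then on it stores whether $g_h<Q_h$, the residue of $g-j$ modulo $Q_0Q_h$, and a \emph{phase} recording whether the body contains a letter of $\Gamma_-$. In each phase exactly one state means that the test passes.

For a well formed $w$, let $\xi(w)$ be $\sqrt Z$ times the concatenation of the indicator vectors of the $2m$ current states. Let $\xi(w)=0$ for other words. In each automaton, the factor by which a letter changes $Z$ depends only on that letter and the current state. Hence $\xi$ is updated linearly, and its dimension is $O(u)$.

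For $b\in\mathcal R$ and $e\in\{0,1\}^m$, define a symmetric matrix $\Lambda$ as follows. Its diagonal entries are $b/(2m)\ge1$. In each phase, the entry linking the passing states of $\mathcal A_{2i-1}$ and $\mathcal A_{2i}$ is $e_i/2$. All other entries are zero. Each row has at most one nonzero off-diagonal entry, so $\Lambda\succ0$. The resulting quadratic series vanishes on words that are not well formed. On the others it equals
\begin{equation}\label{eq:W}
W_{b,c,e}(w)=Z\Big(b+\sum_{i=1}^me_i\iota_i\Big),
\end{equation}
where $\iota_i=1$ if tests $2i-1$ and $2i$ both pass, and $\iota_i=0$ otherwise. Since $\psi\le\lambda$ and $g$ takes finitely many values, each $W_{b,c,e}$ is bounded.

\medskip\noindent
Step 3: Cancellation. Let
\[
\Delta_t=\sum_{b,c,e}(-1)^{m-|e|}\val_t(W_{b,c,e}).
\]
Fix $c$ and a well formed $w$. If some $\iota_i=0$, flipping $e_i$ changes the sign but not the value \eqref{eq:W}, so $(c,w)$ contributes nothing. If all tests pass, $(c,w)$ contributes $[Z](\nu_+-\nu_-)$ by \eqref{eq:cube}. In particular $\Delta_t=0$ for $t<\ell_0$.

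Let $t=\ell_0+j$ with $0\le j<Q$. All tests pass exactly when $g_h<Q_h$ for all $h$ and $g\equiv j\pmod{Q_0Q}$. The bounds on the $g_h$ give $|g-j|<2mQ\le Q_0Q$, so the congruence means $g=j$. By the Chinese remainder theorem, exactly one tuple with $0\le g_h<Q_h$ satisfies $\sum_hg_hQ/Q_h\equiv j\pmod Q$. This sum lies in $[0,2mQ)$, so exactly one $c$ then gives $g=j$. Thus each body of length $j$ contributes exactly once, with $Z=\prod_i\psi(a_i)$. Summing over the bodies gives
\begin{equation}\label{eq:tele}
\Delta_{\ell_0+j}=\sum_{i=0}^j\nu_+^i\,\nu_-^{j-i}\,(\nu_+-\nu_-)=\nu_+^{j+1}-\nu_-^{j+1}.
\end{equation}

\noindent
Step 4: Assembly. Fix a word $w_0$ of length $\ell_0-1$. Let $W_\pm$ equal $1$ on the prefixes of $w_0$, equal $\prod_i\psi(a_i)$ on the words $w_0a_1\cdots a_j$ with all $a_i\in\Gamma_\pm$, and vanish elsewhere. These are quadratic series of size $\ell_0=O(u)$. By Step 3,
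\[
\val_t(W_+)-\val_t(W_-)=\Delta_t\qquad\text{for all }t<\ell_0+Q .
\]
Form a list $\mathcal F_+$ consisting of $W_+$ and all $W_{b,c,e}$ with $m-|e|$ odd. Form a list $\mathcal F_-$ consisting of $W_-$ and all $W_{b,c,e}$ with $m-|e|$ even. Elements of $\mathcal R$ are counted with multiplicity. The sums of $\val_t$ over the two lists agree for $t<\ell_0+Q$. The lists have the same length, which does not depend on $u$.

Give the members of each list distinct addresses in $\Gamma^{\ell_1}$, where $\ell_1$ is a constant. Let $V_\pm$ equal $1$ on words shorter than $\ell_1$. On an address followed by $w$, let it equal the value at $w$ of the addressed member of $\mathcal F_\pm$. Let it vanish elsewhere. This is a quadratic series of size $O(u)$: use one coordinate for each short word and one block for each member of the list. We have $\val_t(V_+)=\val_t(V_-)$ for all $t\le Q$. As the $W_{b,c,e}$ are bounded, $\gr(V_\pm)=\max_{\Gamma_\pm}\psi$. $\Box$

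\begin{lemma}\label{lem:compile}
Let $V_+$ and $V_-$ be quadratic series on $\Gamma$ of size at most $s$ that take the same multiset of values on $\Gamma^t$ for each $t\le T$. Suppose that $|\Gamma|\le M^{\ell-1}$ and $n\ge2M^{2\ell}s$. Then there are observable SLSs $\Sigma_\pm$ with $n$ states, $M$ modes and one output such that
\[
\G_T(\Sigma_+)=\G_T(\Sigma_-),\qquad\rho(\Sigma_\pm)=\gr(V_\pm)^{1/(2\ell)} .
\]
\end{lemma}
Proof: Step 1: Encoding. Let $J=\lceil n/2\rceil\ge\ell$. Encode the letters $a\in\Gamma$ by distinct blocks $\phi(a)\in\M^\ell$ that begin with $2$, and extend $\phi$ to words. Call a word over $\M$ \emph{live} if it is a prefix of $1^J\phi(w)$ for some $w$. In a live word, $1^J$ can occur only at the beginning. A live word of length at least $J$ has a unique form $1^J\phi(w)f$, where $|f|<2\ell$, and $|f|\ge\ell$ unless $w$ is empty. There are at most $M^{2\ell}$ possible tails $f$.

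Let $V(w)=\|\xi(w)\|^2$ be either series. Take orthonormal row vectors $\mathbf e_0,\dots,\mathbf e_{J-1}$, and one further orthogonal block of coordinates for each tail. Define a row vector $\mathbf r(\bt)$ for each word $\bt$ over $\M$:
\begin{itemize}
\item $\mathbf r(1^t)=\mathbf e_t$ for $t<J$;
\item $\mathbf r(1^J\phi(w)f)$ is $\xi(w)$, placed in the block of $f$;
\item $\mathbf r(\bt)=0$ if $\bt$ is not live.
\end{itemize}
There are matrices $A_i$ with $\mathbf r(\bt i)=\mathbf r(\bt)A_i$. On the vectors $\mathbf e_t$ this identity defines them. The block of $f$ is sent to zero if $fi$ is not a prefix of an encoded word. Otherwise it is moved to the block of $fi$ if $|fi|<2\ell$. If $fi=\phi(a)\phi(a')$, it is multiplied by $B_a$ and moved to the block of $\phi(a')$. Taking $C_i=\mathbf e_0$ for all $i$, we obtain
\[
C_{\sigma_t}A_{\sigma_{t-1}}\cdots A_{\sigma_0}=\mathbf r(\bt_t),\qquad\bt_t=\sigma_{t-1}\cdots\sigma_0 .
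\]

\noindent
Step 2: Gram matrices. For $t<t'$, the word $\bt_t$ is a proper suffix of $\bt_{t'}$. Hence a sequence $\bs\in\M^T$ has at most one time $t\in[J,T)$ at which $\bt_t$ is live. We call it the live time. It follows that $G(\bs)$ is diagonal. For $t<J$, its entry is $1$ if $\bs$ begins with $1^t$, and $0$ otherwise. At the live time, where $\bt_t=1^J\phi(w)f$, its entry is $V(w)$. All other entries vanish.

Choose a length-preserving permutation $\Pi$ of the words of length at most $T$ such that $V_+(w)=V_-(\Pi w)$. If $\bs$ has a live time $t$, replace $\phi(w)$ by $\phi(\Pi w)$ in $\bt_t$. Otherwise leave $\bs$ unchanged. This operation preserves the live time, so it is a permutation $\bs\mapsto\bs'$ of $\M^T$. If $w$ is nonempty, then $\bs$ and $\bs'$ both begin with the reversal of $f$, which contains a $2$. So the initial run of ones is always preserved. Therefore $G(\bs)$ for $V_+$ equals $G(\bs')$ for $V_-$, and the Gram multisets agree.

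\medskip\noindent
Step 3: Observability and dimension. The span of all vectors $\mathbf r(\bt)$ is invariant under right multiplication by the $A_i$. Restrict each system to this span, using an orthonormal basis. The result is observable and has the same Gram matrices. Its dimension is $J+n'$, with $n'\le M^{2\ell}s\le n-J$.

Let $j=n-J-n'\le J$. If $j>0$, add new orthonormal coordinates $\mathbf e'_0,\dots,\mathbf e'_{j-1}$ and put $\mathbf e'_j=\mathbf r(1^j)$. For $t<j$, set $\mathbf e'_tA_1=\mathbf e'_{t+1}$ and $\mathbf e'_tA_i=0$ for $i\ne1$. Change $C_2$ to $\mathbf e'_0$. The only effect on $\Ob(\bs)$ is to replace a row $\mathbf e_t$ by $\mathbf e'_t$ when $t<j$ and $\sigma_t=2$. No Gram matrix changes. Both $\mathbf e_t$ and $\mathbf e'_t$ occur as output rows, so the system is observable, and it has exactly $n$ states.

For large $t$, $\alpha_t^2$ is the maximum of $V$ over words of length $\lfloor(t-J)/\ell\rfloor-1$. Lemma \ref{lem:growth} gives the stated JSR. $\Box$

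\medskip
We can now prove Theorem \ref{thm:lower}. Take $m=q/2$ and $\ell=1+\lceil\log_M(2m(2\kappa)^{m-1})\rceil$. As $\kappa\to\infty$, the quantity $(\kappa/(3m))^{1/(2\ell)}$ tends to $M^{1/(q-2)}$ if $q>2$, and to infinity if $q=2$. By the minimality of $q$, this limit exceeds $r$. Fix $\kappa\ge m$ for which the quantity exceeds $r$.

For large $n$, apply Lemma \ref{lem:series} with $u=\lfloor n/(2c_1M^{2\ell})\rfloor$, and then Lemma \ref{lem:compile}. The resulting systems satisfy $\rho(\Sigma_+)>r\rho(\Sigma_-)>0$. Their Gram multisets agree up to horizon $u^q\ge cn^q$, where $c>0$ depends only on $M$ and $r$. Finally, multiply all $A_i$ in both systems by $\zeta=(\rho(\Sigma_+)\rho(\Sigma_-))^{-1/2}$. This multiplies $y(t)$ by $\zeta^t$, so it preserves observability and the equality of the Gram multisets. It also places the two JSRs on opposite sides of $1$. $\Box$

\section{Proof of Proposition \ref{prop:sample}}\label{app:sample}
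(i) Let $\bs$ be a prefix, and let $x\ne0$ satisfy $\Ob(\bs)x=0$. The output from $x$ vanishes at each step, so the kernel condition keeps the state nonzero. Thus $A_{\bs}x\ne0$. By observability, some continuation of length $n$ produces a nonzero output from this state. Hence, as long as $\ker\Ob(\bs)\ne\{0\}$, each new block of $n$ modes lowers the dimension of this kernel with conditional probability at least $M^{-n}$. It follows that
\[
\pi_T\le\mathbb P\{\Bin(\lfloor T/n\rfloor,M^{-n})<n\},
\]
and \eqref{eq:bin} gives the bound.

(ii) For $a\in\{1/4,r\}$, take $A_1=0$, $C_1=(1,\zeta)$, $A_2=\operatorname{diag}(1/2,a)$ and $C_2=0$. For $\zeta>0$ the rows $C_1$ and $C_1A_2$ are independent, so both systems are observable. Their JSRs are $1/2$ and $r$. The output vanishes except at the first occurrence of mode $1$, which is at time $t$ with probability $2^{-t-1}$. At that time it has the law of $(4^{-t}+\zeta^2a^{2t})^{1/2}x_1$, where $x$ is uniform on the circle.

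The variable $x_1$ has a density, and dilation is continuous in $L^1$. So for each $t$ this law converges in total variation, as $\zeta\to0$, to a law independent of $a$. By dominated convergence over $t$, the distance between the laws of the two infinite output trajectories tends to zero. Choose $\zeta$ so that it is at most $\epsilon/N$. $\Box$

\begin{thebibliography}{99}
\bibitem{Jungers} R.~M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.
\bibitem{SRD} T.~Sarkar, A.~Rakhlin and M.~A. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617, 2019.
\bibitem{Lauer} F.~Lauer. On the complexity of switching linear regression. \emph{Automatica}, 74, 2016.
\bibitem{KBJT} J.~Kenanian, A.~Balkan, R.~M. Jungers and P.~Tabuada. Data driven stability analysis of black-box switched linear systems. \emph{Automatica}, 109, 2019.
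\bibitem{RWJ} A.~Rubbens, Z.~Wang and R.~M. Jungers. Data-driven stability analysis of switched linear systems with sum of squares guarantees. \emph{IFAC-PapersOnLine}, 54(5):67--72, 2021.
\bibitem{BWJ} A.~Banse, Z.~Wang and R.~M. Jungers. Learning stability guarantees for constrained switching linear systems from noisy observations. arXiv:2302.05249, 2023.
\bibitem{VBJ25} A.~Vuille, G.~O. Berger and R.~M. Jungers. A stochastic-optimization-based adaptive-sampling scheme for data-driven stability analysis of switched linear systems. arXiv:2508.21617, 2025.
\bibitem{VBJ26} A.~Vuille, G.~O. Berger and R.~M. Jungers. Direct vs.\ indirect data-driven control: case-study of switched systems stability. arXiv:2608.20207, 2026.
\bibitem{WJPCY} Z.~Wang, R.~M. Jungers, M.~Petreczky, B.~Chen and L.~Yu. Learning stability of partially observed switched linear systems. arXiv:2301.08046, 2023.
\bibitem{Protasov} V.~Yu. Protasov. The generalized joint spectral radius. A geometric approach. \emph{Izvestiya: Mathematics}, 61(5), 1997.
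\bibitem{BN} V.~D. Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM Journal on Matrix Analysis and Applications}, 27(1), 2005.
\bibitem{PJ} P.~A. Parrilo and A.~Jadbabaie. Approximation of the joint spectral radius using sum of squares. \emph{Linear Algebra and its Applications}, 428(10), 2008.
\bibitem{HK} B.~L. Ho and R.~E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14, 1966.
\bibitem{SRoD} T.~Sarkar, M.~Roozbehani and M.~A. Dahleh. Minimal realization problems for jump linear systems. arXiv:1809.05948, 2018.
\bibitem{AW} E.~Arias-Castro and J.~Wang. RANSAC algorithms for subspace recovery and subspace clustering. arXiv:1711.11220, 2017.
\bibitem{BS} M.~Belkin and K.~Sinha. Polynomial learning of distribution families. In \emph{IEEE Symposium on Foundations of Computer Science}, 2010.
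\bibitem{SS} G.~W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{BI} P.~Borwein and C.~Ingalls. The Prouhet--Tarry--Escott problem revisited. \emph{L'Enseignement Math\'ematique}, 40, 1994.
\end{thebibliography}
\end{document}
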